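# Stable D-Optimal Expert Selection Costs One Nat per Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

D-optimal selection converts a Mixture-of-Experts (MoE) layer into a dense one by keeping the $K$ of its $E$ experts whose regularized Gram matrix has the largest determinant. This matrix is estimated from calibration data, and robustness is reported as the overlap between the sets selected under different calibrations. We ask how much of the objective must be given up to *guarantee* a high overlap, and find a sharp threshold at one nat per selected expert. At loss $1+\tau$ per expert, a rule based on one concave program replaces only an $O(\varepsilon(1+\log(E/K)/\tau))$ fraction of its experts under a relative perturbation $\varepsilon$, when the two runs are optimally coupled. Runs that simply share a seed achieve the square root of this bound. At loss $1-\tau$, every rule, however slow, must replace a constant fraction of its experts under some perturbation of size $K^{-\Omega(1)}$, even when $E=O(K)$. The factor $\log(E/K)$ is also necessary.

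## 1 Introduction

Kim et al. (2026) compress an MoE language model by selecting a few experts per layer, concatenating them, and distilling. Their best selection method greedily maximizes the log-determinant of an importance-weighted Gram matrix. To test its robustness, they count the experts that survive a change of calibration data. The overlap is at least 91.7% when the sample size changes, and 70–78% when the domain changes (their Appendix J).

Their theory addresses a different quantity. Their Theorem F.1 shows that the *objective value* is stable, which says nothing about *which experts* are selected. The distinction matters, because the selected experts initialize an expensive distillation run.

Greedy and exact maximization have no overlap guarantee. Take $2K$ orthogonal experts, make half of them slightly stronger, and then reverse the advantage: the whole selection changes. Random tie-breaking repairs this example at almost no cost. We ask whether randomization can repair every example, and at what price. Table 1 summarizes the answer.

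**Table 1:** Loss in log-determinant per selected expert, and fraction of experts replaced under a relative perturbation $\varepsilon$. Definitions are in Section 3.1.

| Rule | Loss | Turnover |
|---|---|---|
| Exact maximizer | $0$ | can be $1$ for any $\varepsilon>0$ |
| Nikolov (2015) | $\le 1+o(1)$ | no guarantee |
| Exponential mechanism | $\le \log(eE/K)/\beta$ | $\le \beta K\varepsilon$ |
| **This work** | $\le 1+\log(E/K)/\beta$ | $\le \beta\varepsilon/2$ |
| **Any rule (this work)** | $\le 1-\tau$ | can be $\Omega(1)$ at $\varepsilon=K^{-\Omega(1)}$ |

Our contributions are:

1. **A stable rule at every loss above one.** Its turnover does not grow with $K$, and it needs no gap between the best and second-best sets (Theorem 3.1).
2. **Impossibility at every loss below one.** The bound uses no complexity assumption and covers all randomized rules (Theorem 3.2).
3. **The optimal dependence on pool size.** Above the threshold, the largest tolerable perturbation has order $1/\log(E/K)$ (Theorem 3.3 and Section 4).

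## 2 Related work

**Determinant maximization.** Nikolov (2015) approximates the largest $K\times K$ principal minor within $e^{K+o(K)}$ by rounding a convex relaxation. Some exponential factor is unavoidable unless P = NP (Di Summa et al., 2015). Our rule smooths a relaxation of Nikolov's type, and our lower bound concerns stability, with running time unrestricted. The smoothed weights are an analogue of Lewis weights (Cohen and Peng, 2015), whose sensitivity was studied by Lee and Sidford (2019). Our loss bound uses an entropy estimate as in Anari et al. (2018). Yin and Schaposnik (2026) study the movement of D-optimal sensor placements through perturbation bounds on the log-determinant. We know of no earlier work that determines the loss at which uniform stability becomes possible.

**Stable algorithms.** Measuring sensitivity by transport distance or with a shared seed follows Varma and Yoshida (2021) and Kumabe and Yoshida (2023). McMeel and Yoshida (2020) show that standard algorithms for submodular maximization can be highly sensitive. The exponential mechanism (McSherry and Talwar, 2007), which here samples proportionally to $\det^\beta$, is a general remedy, but its bound carries a factor $K$. For a single selected item, the logarithmic dependence on pool size is due to Epasto et al. (2020). Our sampler shares randomness in the manner of Kleinberg and Tardos (2002).

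**Barriers to stability.** Overlap gaps and disorder chaos obstruct stable algorithms in random optimization (Gamarnik, 2021; El Alaoui et al., 2022). The last step of our lower bound resembles the argument of Huang and Sellke (2025) that stable algorithms cannot find isolated optima. Fleming and Yoshida (2024) derive sensitivity lower bounds from PCP constructions. Our proof is in that spirit. It uses good locally testable codes (Dinur et al., 2022; Panteleev and Kalachev, 2022) and the coordinate-by-coordinate analysis of repeated games of Dinur and Steurer (2014).

## 3 Method

### 3.1 Loss and turnover

Fix $1\le K<E$. All logarithms are natural. A *kernel* is a positive definite $E\times E$ matrix $A$. In Kim et al. (2026), $A=\mathcal K+\lambda_{\rm reg}I$, where $\mathcal K$ is the importance-weighted Gram matrix and $\lambda_{\rm reg}=\operatorname{tr}\mathcal K/(KE)$. Write $F_A(S)=\log\det A_S$, and let $\mathrm{OPT}(A)$ be its maximum over $|S|=K$.

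A *rule* assigns to each kernel a distribution over $K$-sets. Its **loss** at $A$ is
$$\mathrm{loss}(A)=\big(\mathrm{OPT}(A)-\mathbb E F_A(S)\big)/K .$$
A loss of $1$ corresponds to a factor $1/e$ in the geometric mean of the selected eigenvalues.

The **distance** $d_K(A,\tilde A)$ is the least $\varepsilon$ such that
$$e^{-\varepsilon}A_S\preceq\tilde A_S\preceq e^{\varepsilon}A_S\qquad\text{for all }|S|=K .$$

The **turnover** of a rule is
$$\mathrm{turn}(A,\tilde A)=\min\ \mathbb E|S\setminus\tilde S|/K,$$
where the minimum is over couplings of its output distributions at $A$ and $\tilde A$. This is one minus the best achievable expected overlap. It is a transport distance, so it satisfies the triangle inequality. Running an algorithm twice with the same seed gives one particular coupling, so lower bounds on turnover also apply to seeded runs.

### 3.2 Tempered D-optimal selection

Fix $\beta>1$ and put $\gamma=1-1/\beta$. For weights $x\in\mathbb R_{\ge0}^E$, let
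$$Z_A(x)=\sum_{|S|=K}\det(A_S)\prod_{i\in S}x_i .$$
The rule first solves the concave program
$$x=\arg\max_{x\ge0}\ \Big\{\log Z_A(x)-\gamma\sum_i x_i^{1/\gamma}\Big\}.\tag{1}$$
It then samples from
$$\mu_A(S)=\det(A_S)\prod_{i\in S}x_i\,\big/\,Z_A(x).\tag{2}$$
Larger $\beta$ favors the objective and smaller $\beta$ favors stability. Algorithm 1 in Appendix A specifies how the seed is used.

### 3.3 Theoretical properties

We give three results, with proofs in Appendix B.

**Theorem 3.1 (Stable selection above the threshold).** *Let $A,\tilde A$ be kernels and $\varepsilon=d_K(A,\tilde A)$. Tempered D-optimal selection satisfies*
$$\mathrm{loss}(A)\le1+\frac{\log(E/K)}{\beta},\qquad \mathrm{turn}(A,\tilde A)\le\frac{\beta\varepsilon}{2}.$$
*If Algorithm 1 is run on both kernels with the same seed, then $\mathbb E|S\setminus\tilde S|/K\le\sqrt{2\beta\varepsilon}$.*

Increasing $\beta$ brings the loss bound arbitrarily close to $1$. The next result shows that no stable rule can go lower.

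**Theorem 3.2 (No stable selection below the threshold).** *For every $\tau\in(0,1)$ there are constants $C,a,b>0$ and infinitely many pairs $(K,E)$ with $E\le CK$ for which the following holds. If a rule has loss at most $1-\tau$ on every kernel of condition number at most $C$, then two such kernels satisfy*
$$d_K(A,\tilde A)\le K^{-a}\qquad\text{and}\qquad\mathrm{turn}(A,\tilde A)\ge b .$$

In the construction, the pool contains one orthonormal basis for each word of an error-correcting code. A set that mixes many of these bases behaves like $K$ random unit vectors in $\mathbb R^K$, whose log-determinant is about $-K$. A better set must commit to a short list of codewords, and a tiny perturbation forces that list to change.

**Theorem 3.3 (How does the pool size matter?).** *Let $E\ge16K$ and $c>0$. Suppose a rule has loss at most $c$ on all diagonal kernels of condition number at most $e^{2c}$. Then for every $\varepsilon>0$, two such kernels satisfy $d_K(A,\tilde A)\le\varepsilon$ and*
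$$\mathrm{turn}(A,\tilde A)\ge\frac1{16}\min\Big\{1,\frac{\varepsilon\log(E/K)}{9c}\Big\}.$$

Thus, at every fixed loss $c>1$, the turnover bound of Theorem 3.1 is optimal up to a constant depending on $c$.

## 4 Consequences for calibration

**The threshold.** Call a loss $c$ *stably achievable* if, for each bound on $E/K$, there are rules of loss at most $c$ whose turnover tends to zero with the distance, uniformly in $K$. By Theorems 3.1 and 3.2, every $c>1$ is stably achievable and no $c<1$ is. The threshold is the same for seeded runs.

**Fresh calibration samples.** The proof of Theorem F.1 of Kim et al. (2026) bounds the operator-norm error of every regularized $K\times K$ submatrix by an explicit $\Delta_n=O(n^{-1/2})$, with high probability over $n$ tokens. Suppose two calibration sets satisfy this bound and $\Delta_n<\lambda_{\rm reg}$. Their kernels are then at distance
$$\varepsilon\le\log\frac{\lambda_{\rm reg}+\Delta_n}{\lambda_{\rm reg}-\Delta_n}.$$
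Theorem 3.1 turns this into an expected overlap of at least $1-\sqrt{2\beta\varepsilon}$ under a common seed.

**The largest tolerable perturbation.** Fix $c>1$ and $E\ge16K$, and take $\beta=\max\{2,\log(E/K)/(c-1)\}$. Algorithm 1 guarantees 99% expected overlap whenever $\varepsilon\le1/(20000\beta)$. By Theorem 3.3, no rule of loss $c$ guarantees this at $\varepsilon=2c/\log(E/K)$. The critical perturbation is therefore $\Theta_c(1/\log(E/K))$.

**The trace regularizer does not avoid the lower bounds.** Let $A$ have condition number at most $K+1$, and put $\lambda=\operatorname{tr}A/((K+1)E)$. Then $\mathcal K=A-\lambda I$ is a Gram matrix and $\lambda=\operatorname{tr}\mathcal K/(KE)$. For large $K$, all kernels in Theorems 3.2 and 3.3 therefore have the form used by Kim et al.

## 5 Conclusion

A guarantee on the overlap of D-optimal expert selections, uniform in $K$, costs one nat per expert. Any larger allowance is enough for a simple determinantal sampler, with optimal dependence on the pool size. Any smaller allowance makes stability impossible, regardless of computing power.

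## 6 Limitations

The lower bounds use constructed kernels, and Theorem 3.2 is asymptotic with large constants. They do not conflict with the high overlaps measured at $K=8$. We have run no experiments and make no claim about accuracy after distillation. We do not settle the case of loss exactly $1$, or whether seeded runs can match the linear dependence on $\varepsilon$ of optimally coupled ones.

## Appendix A: Algorithm

For $|P|\le K$ and $i\notin P$, write $m_i^P=\Pr_{\mu_A}(i\in S\mid P\subseteq S)$.

> **Algorithm 1: Tempered D-optimal selection (per layer)**
>
> **Input:** kernel $A$, size $K$, parameter $\beta>1$.
> **Seed:** independent uniform pairs $(i_r,U_r)\in[E]\times[0,1]$, for $r=1,2,\dots$
>
> 1. Solve (1) and set $P=\emptyset$.
> 2. For $r=1,2,\dots$: if $i_r\notin P$ and $U_r<m_{i_r}^P$, add $i_r$ to $P$.
> 3. Return $P$ once $|P|=K$.

Since $\sum_{i\notin P}m_i^P=K-|P|$, the next expert added is $i$ with probability $m_i^P/(K-|P|)$. Each ordering of a set $S$ therefore has probability $\mu_A(S)/K!$, and the output has law $\mu_A$.

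The value $Z_A(x)$ is, up to sign, a coefficient of the characteristic polynomial of $\operatorname{diag}(x)A$. The $m_i^P$ are ratios of such coefficients for Schur complements. All are computable in polynomial time, and the loop reads $O(E\log(2K))$ pairs in expectation. We analyze the exact solution of (1). Weights accurate to a factor $e^{\pm\xi}$ change every conditional probability by at most a factor $e^{\pm2K\xi}$.

## Appendix B: Proofs

### B.1 Loss and stability of the tempered rule (Proof of Theorem 3.1)

A *$k$-DPP* is a distribution on $k$-sets proportional to $\det L_S$, for some $L\succ0$. The distribution (2) is a $K$-DPP. Conditioning on $P\subseteq S$ gives a $(K-|P|)$-DPP, whose matrix is a Schur complement. We use two known properties.

**Fact 1** (Borcea et al., 2009). *A $k$-DPP is strongly Rayleigh. In particular, the events $i\in S$ and $j\in S$ are negatively correlated for $i\ne j$.*

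Applying this repeatedly gives $m_i^P\le m_i^R$ whenever $R\subseteq P$ and $i\notin P$.

**Fact 2** (Anari et al., 2019, Theorem 1.1). *The down-up walk of a $k$-DPP has spectral gap at least $1/k$. Equivalently, if $S^-$ is $S$ with a uniformly random element deleted, then every function $\phi$ satisfies $\operatorname{Var}\phi(S)\le k\,\mathbb E\operatorname{Var}(\phi(S)\mid S^-)$.*

The deleted element equals $i$ with probability $\Pr(i\in S)/k$. For a linear function $u(S)=\sum_{i\in S}u_i$, Fact 2 therefore gives
$$\operatorname{Var}u(S)\le\sum_i\Pr(i\in S)\,u_i^2.\tag{3}$$

**Step 1: The weights.** The objective in (1) tends to $-\infty$ at infinity, so it attains its maximum at a point with $Z_A>0$. At such a point every partial derivative of $Z_A$ is positive, while the penalty has derivative zero at $x_i=0$. Hence all coordinates of a maximizer are positive.

For $x>0$, let $w$ and $\Sigma$ be the mean and covariance of the indicator vector of $S$ under (2), and let $X=\operatorname{diag}(x)$. The Hessian of $\log Z_A$ is $X^{-1}(\Sigma-\operatorname{diag}w)X^{-1}$, which is negative semidefinite by (3). The Hessian of the full objective is thus negative definite. The maximizer is unique, and it is smooth in $A$ by the implicit function theorem. Stationarity reads
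$$x_i=w_i^{\gamma},\qquad\text{where }\textstyle\sum_i w_i=K.$$

**Step 2: The loss.** The penalty in (1) equals $\gamma K$ both at $x$ and at the indicator vector of an optimal set. Hence, with $H$ denoting entropy,
$$\mathrm{OPT}(A)\le\log Z_A(x)=\mathbb EF_A(S)+\gamma\sum_iw_i\log w_i+H(\mu_A).$$
Subadditivity of entropy and $-(1-t)\log(1-t)\le t$ give $H(\mu_A)\le K-\sum_i w_i\log w_i$. Also $-\sum_i w_i\log w_i\le K\log(E/K)$. Since $1-\gamma=1/\beta$, the loss bound follows.

**Step 3: The derivative of the objective.** Let $A(s)=(1-s)A+s\tilde A$ and $\sigma(S)=\partial_sF_{A(s)}(S)$. For $S=S^-\cup\{i\}$,
$$F_{A(s)}(S)-F_{A(s)}(S^-)=\log\min\{z^\top A(s)z:\ \operatorname{supp}z\subseteq S,\ z_i=1\}.$$
Its derivative in $s$ is $(r-1)/(1+s(r-1))$, where $r=z^\top\tilde Az/z^\top Az$ at the minimizer. This expression increases with $r$, and $r\in[e^{-\varepsilon},e^\varepsilon]$. For fixed $r$, its integral over $s\in[0,1]$ is $\log r$.

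Given $S^-$, the value $\sigma(S)$ therefore lies in an interval of half-length $\rho(s)$, where $\int_0^1\rho(s)\,ds=\varepsilon$. Fact 2 gives
$$\operatorname{sd}\sigma\le\sqrt K\rho(s),\tag{4}$$
both under $\mu_{A(s)}$ and after conditioning on any event $R\subseteq S$.

**Step 4: The derivative of the weights.** Put $u_i=\partial_s\log w_i$ and $\|u\|_w^2=\sum_iw_iu_i^2$, and let $\psi(S)=\sigma(S)+\gamma u(S)$. Differentiating (2) gives $\partial_s\mathbb E\phi=\operatorname{Cov}(\phi,\psi)$ for every fixed function $\phi$. By (3),
$$\|u\|_w^2=\sum_iu_i\,\partial_sw_i=\operatorname{Cov}(u(S),\psi)\le\|u\|_w\operatorname{sd}\psi .$$
By (3) and (4), $\operatorname{sd}\psi\le\sqrt K\rho+\gamma\|u\|_w$. Together these give
$$\|u\|_w\le\beta\sqrt K\rho,\qquad\operatorname{sd}\psi\le\beta\sqrt K\rho.\tag{5}$$
The bound on $\operatorname{sd}\psi$ also holds conditionally on $R\subseteq S$, because $m_i^R\le w_i$ for $i\notin R$.

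Let $\phi$ be 1-Lipschitz for the metric $|S\setminus S'|$. Fact 2 gives $\operatorname{Var}\phi\le K/4$, so $|\partial_s\mathbb E\phi|\le\beta K\rho/2$. Integrating over $s$ and applying Kantorovich duality proves $\mathrm{turn}(A,\tilde A)\le\beta\varepsilon/2$.

Now condition on $R\subseteq S$, and take $\phi$ linear with coefficients $\pm1$ outside $R$. Then $\operatorname{Var}\phi\le K$, and the same argument gives
$$\sum_{i\notin R}|m_i^R-\tilde m_i^R|\le\beta K\varepsilon.\tag{6}$$

**Step 5: A common seed.** Let the seed pairs arrive at the times of a Poisson process of rate $E$. Let $P_t,\tilde P_t$ be the states of the two runs. Each run adds experts at a rate equal to its number of free places, so $\mathbb E(K-|P_t|)=\mathbb E(K-|\tilde P_t|)=Ke^{-t}$.

The symmetric difference grows only when exactly one run accepts an expert outside $P\cup\tilde P$. This happens at rate $\sum_{i\notin P\cup\tilde P}|m_i^P-\tilde m_i^{\tilde P}|$. Put $R=P\cap\tilde P$. By Fact 1,
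$$\sum_{i\notin P}|m_i^R-m_i^P|=\sum_{i\notin P}(m_i^R-m_i^P)\le(K-|R|)-(K-|P|)=|P\setminus R|,$$
and likewise for the other run. With (6), the rate is at most $|P\triangle\tilde P|+\beta K\varepsilon$. Grönwall's inequality gives $\mathbb E|P_t\triangle\tilde P_t|\le\beta K\varepsilon e^t$. Hence
$$\frac{\mathbb E|S\setminus\tilde S|}K\le\frac{\mathbb E(K-|P_t\cap\tilde P_t|)}K\le e^{-t}+\frac{\beta\varepsilon}2e^t .$$
If $0<\beta\varepsilon\le2$, choose $e^{-t}=\sqrt{\beta\varepsilon/2}$. The remaining cases are immediate. ∎

### B.2 Instability below the threshold (Proof of Theorem 3.2)

We use two published results.

**Fact 3** (Dinur et al., 2022). *There are constants $\kappa\in(0,1)$ and $h\in\mathbb N$ such that, for infinitely many $n$, there is a binary linear code $\mathcal C\subseteq\{\pm1\}^n$ with dimension and minimum distance at least $\kappa n$, and a list of $O(n)$ tests that each read $h$ bits. Codewords pass every test. A word at Hamming distance $j$ from $\mathcal C$ fails at least a fraction $\kappa j/n$ of the tests.*

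**Fact 4** (Meckes, 2019, Theorem 5.17). *Let $\Psi$ be a function of independent Haar matrices in groups $SO(n_j)$, with all $n_j\ge M$. If $\Psi$ is $L$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then $\Pr(\Psi\ge\mathbb E\Psi+t)\le\exp(-(M-2)t^2/(24L^2))$.*

Constants are chosen in the following order, and none depends on $n$:

- $\zeta=\tau/16$;
- $\eta$ from Lemma B.1;
- $\ell$ and $\delta$ from Lemma B.2;
- $\lambda=\min\{\zeta^2,e^{-4/\delta}\}$;
- $M$ from Lemma B.3.

**Step 1: Local views of the code.** Fix an information set $\mathcal I\subseteq[n]$ with $|\mathcal I|\ge\kappa n$, so that every sign pattern on $\mathcal I$ extends to a codeword. Our kernels are indexed by $g\in[-1,1]^{\mathcal I}$.

Give the value $b\in\{\pm1\}$ at position $p$ the *weight*
$$\chi_g(p,b)=\min\{1,(1+4bg_p)_+\}\ \text{ for }p\in\mathcal I,\qquad\chi_g(p,b)=1\ \text{ otherwise}.$$
A value is *allowed* if its weight is positive. For each $g$, some codeword $c^g$ has weight $1$ at every position.

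A *question* $q=(t,p)$ consists of a test $t$ and a position $p\in[n]$. A *label* $a$ for $q$ is an assignment to bit $p$ and to the bits read by $t$ that passes $t$. Its weight is $\chi_g(p,a_p)$, and it is allowed if this is positive.

Each question has $D=h+2$ *slots*. They point to *targets*: the $h$ bits of $t$, the bit $p$, and a dummy target $*$. A label shows the *symbol* $a_y$ at target $y$, with $a_*=1$.

Draw a question $q$ and a slot uniformly, and let $y$ be the slot's target. For a function $f$ on question–label pairs, define
$$Tf(q)=\sum_af(q,a),\qquad Gf(y,\sigma)=\mathbb E\Big[\sum_{a:\,a_y=\sigma}f(q,a)\ \Big|\ y\Big].$$
Their norms are $\|Tf\|^2=\mathbb E\,Tf(q)^2$ and $\|Gf\|^2=\mathbb E\sum_\sigma Gf(y,\sigma)^2$. The second measures how often labels agree at a common target.

Let $q,q'$ be conditionally independent given $y$. For $f\ge0$,
$$\|Gf\|^2\le\mathbb E[Tf(q)Tf(q')]=\|Tf\|^2-\tfrac12\mathbb E(Tf(q)-Tf(q'))^2\le\|Tf\|^2-\tfrac1D\operatorname{Var}(Tf).\tag{7}$$
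The last inequality keeps only the event $y=*$, on which $q$ and $q'$ are independent and uniform.

Define the *votes* $v_p(f)=\mathbb E_t\sum_af((t,p),a)\,a_p$. Let $\operatorname{dec}(f)$ be the codeword nearest to the sign vector of the votes, with ties broken in a fixed way.

**Lemma B.1 (High agreement identifies a codeword).** *There is $\eta>0$, depending only on $\kappa$ and $h$, with the following property. Let $f\ge0$ be nonzero and supported on allowed labels, with $\|Gf\|^2\ge(1-\eta)\|Tf\|^2$. Then some codeword $c$ has at most $\kappa n/100$ disallowed bits and satisfies $\operatorname{dec}(f')=c$ for every $f'$ with $\big\|T|f'-f|\big\|^2\le\eta\|Tf\|^2$.*

*Proof.* Normalize $\|Tf\|=1$. By (7), $\operatorname{Var}(Tf)\le D\eta$, so
$$\mathbb E(Tf-1)^2=2(1-\mathbb E\,Tf)\le2D\eta .$$
Let $\bar f(q,\cdot)=f(q,\cdot)/Tf(q)$, using a point mass on the label given by $c^g$ if $Tf(q)=0$. Then $\|T|f-\bar f|\|\le\sqrt{2D\eta}$. By (7) and the triangle inequality, $\|G\bar f\|^2\ge1-O(\sqrt\eta)$.

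Each $G\bar f(y,\cdot)$ is a probability vector. Let $u_y$ be its most likely symbol, and draw $a\sim\bar f(q,\cdot)$. The largest entry of a probability vector is at least its squared norm, so $\Pr(a_y\ne u_y)=O(\sqrt\eta)$. By a union bound, $a$ agrees with $u$ at all $D$ slots with probability $1-O(\sqrt\eta)$.

The word $u$ therefore fails an $O(\sqrt\eta)$ fraction of the tests, and it lies within distance $O(\sqrt\eta)n$ of a codeword $c$. Since $p$ is uniform, $\Pr(a_p\ne c_p)=O(\sqrt\eta)$. The value $a_p$ is always allowed, so $c$ has $O(\sqrt\eta)n$ disallowed bits. Moreover,
$$\|v(f')-c\|_1\le n\big\|T|f'-\bar f|\big\|+2n\Pr(a_p\ne c_p)=O(\sqrt\eta)n .$$
For small $\eta$, the signs of $v(f')$ differ from $c$ in fewer than $\kappa n/2$ places, so $\operatorname{dec}(f')=c$. ∎

**Step 2: The kernels.** Bold letters denote $\ell$-tuples of questions, labels, slots, targets and symbols, with all relations taken coordinatewise. Put $B=D^\ell M$ and $R=2^{D\ell}$. Each $\mathbf q$ has at most $R$ labels, and each $\mathbf y$ has at most $R$ symbols.

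Index coordinates by triples $(\mathbf q,\mathbf s,m)$, where $\mathbf s$ is a slot of $\mathbf q$ and $m\in[M]$. Each $\mathbf q$ owns $B$ coordinates. Let $K$ be the total number of coordinates, so $n\le K\le n^{O(1)}$. Grouping coordinates by the target of their slot gives
$$\mathbb R^K=\bigoplus_{\mathbf y}\mathbb R^{N_{\mathbf y}},\qquad N_{\mathbf y}\ge M .$$

A *cell* is a pair $z=(\mathbf y,\boldsymbol\sigma)$, and we write $N_z=N_{\mathbf y}$. Give each cell a rotation $O_z\in SO(N_z)$. For each pair $(\mathbf q,\mathbf a)$, form $B$ orthonormal *primitive vectors*
$$O_{(\mathbf y,\mathbf a_{\mathbf y})}\,\mathbf e_{(\mathbf q,\mathbf s,m)},\qquad\text{where $\mathbf y$ is the target of $\mathbf s$}.$$
Mix these by a further rotation $O'_{\mathbf q,\mathbf a}\in SO(B)$. The resulting $B$ orthonormal vectors are the experts of the *block* $(\mathbf q,\mathbf a)$. All rotations are fixed in Lemma B.3.

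There are $E\le RK$ experts. Let $\Gamma$ be their Gram matrix. Each column of each $O_z$ is used in at most $R$ blocks, and each target has at most $R$ cells, so $\|\Gamma\|\le R^2$.

Let $\Xi_g$ be the diagonal matrix that gives each expert the product of the weights of its $\ell$ labels. Call the expert allowed if this product is positive. Define
$$A^g=\lambda I+\Xi_g\Gamma\Xi_g .$$
These kernels have condition number at most $1+R^2/\lambda$. Since $\|\Xi_g-\Xi_{\tilde g}\|\le4\ell\|g-\tilde g\|_\infty$,
$$d_K(A^g,A^{\tilde g})\le(8\ell R^2/\lambda)\,\|g-\tilde g\|_\infty.\tag{8}$$
The blocks labelled by $c^g$ use one cell at each target and each coordinate once. They form an orthonormal basis with all weights equal to $1$, so $\mathrm{OPT}(A^g)\ge0$.

**Step 3: Nearby sets share a codeword.** Let $U$ be a set of at most $K$ experts. Let $k_U(\mathbf q,\mathbf a)$ count its members in a block, and let $k_U(\mathbf q)=\sum_{\mathbf a}k_U(\mathbf q,\mathbf a)$. Define
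$$f_U(\mathbf q,\mathbf a)=\frac{k_U(\mathbf q,\mathbf a)}{\max\{B,\ \zeta^2k_U(\mathbf q)\}},\qquad Q(U)=\|G^{\otimes\ell}f_U\|^2 .$$
The function $T^{\otimes\ell}f_U$ is at most $\zeta^{-2}$ and has mean at most $1$. The vector $f_U(\mathbf q,\cdot)$ is the radial retraction of $k_U(\mathbf q,\cdot)/B$ onto an $\ell_1$-ball, and this retraction is 2-Lipschitz. Bounding a second moment by the maximum times the mean gives
$$\|T^{\otimes\ell}f_U\|^2\le\zeta^{-2},\qquad\big\|T^{\otimes\ell}|f_U-f_{U'}|\big\|^2\le4\zeta^{-2}\,|U\triangle U'|/K.\tag{9}$$

For $j\in[\ell]$, apply $G$ to the first $j-1$ arguments of $f_U$ and $T$ to the last $\ell-j$. Fixing all arguments except the $j$-th to a value $\omega$ gives a *slice* $f_U^{j,\omega}$, which is a function on single question–label pairs.

Let $\mathcal L(U)$ be the list of the codewords $\operatorname{dec}(f_U^{j,\omega})$ over all $j$ and $\omega$. This list has $n^{O(1)}$ entries and does not depend on $g$.

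**Lemma B.2.** *There are $\ell$ and $\delta>0$, depending only on $\zeta$ and $\eta$, with the following property. Let $U_0,U_1,U_2$ have size at most $K$. Suppose that $U_0$ consists of allowed experts, $Q(U_0)\ge\zeta^2/13$, and $|U_k\triangle U_0|\le\delta K$ for $k=1,2$. Then $\mathcal L(U_1)\cap\mathcal L(U_2)$ contains a codeword with at most $\kappa n/100$ disallowed bits.*

*Proof.* Choose $\ell$ and $\delta$ so that $\zeta^{-2}(1/\ell+8\delta)<\eta\zeta^2/13$. For $\phi\ge0$, put
$$b_j(\phi)=\|(G^{\otimes j}\otimes T^{\otimes(\ell-j)})\phi\|^2 .$$
Write $\int$ for averaging over the questions and targets in $\omega$ and summing over its symbols. Then $b_{j-1}(\phi)=\int\|T\phi^{j,\omega}\|^2$ and $b_j(\phi)=\int\|G\phi^{j,\omega}\|^2$. By (7), $b_j(\phi)$ is nonincreasing in $j$.

By (9), some $j$ has $b_{j-1}(f_{U_0})-b_j(f_{U_0})\le\zeta^{-2}/\ell$. Abbreviate $f_k=f_{U_k}^{j,\omega}$. Since $G$ and $T$ have nonnegative entries,
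$$\int\big\|T|f_k-f_0|\big\|^2\le b_{j-1}(|f_{U_k}-f_{U_0}|)\le b_0(|f_{U_k}-f_{U_0}|)\le4\delta\zeta^{-2}.$$
Also $\int\|Tf_0\|^2\ge Q(U_0)\ge\zeta^2/13$. Therefore
$$\int\Big(\|Tf_0\|^2-\|Gf_0\|^2+\sum_{k=1,2}\big\|T|f_k-f_0|\big\|^2\Big)<\eta\int\|Tf_0\|^2 .$$
The same strict inequality holds at some single $\omega$. There, Lemma B.1 applies to $f_0$, and it shows that $f_1$ and $f_2$ decode to the same suitable codeword. ∎

**Step 4: Without agreement, the log-determinant is about $-K$.**

**Lemma B.3.** *For a sufficiently large constant $M$, the rotations can be chosen so that every $U$ with $|U|\le K$ satisfies*
$$\Psi_U:=\log\big[\lambda^{K-|U|}\det(\lambda I+\Gamma_U)\big]\le K\big(-1+7\zeta+13\,Q(U)/\zeta\big).$$

*Proof.* Take all rotations independent and Haar distributed. We first bound the expectation of
$$e^{\Psi_U}=\sum_{W\subseteq U}\lambda^{K-|W|}\det\Gamma_W .$$

*Reduction to primitive vectors.* The maximal minors of $k$ fixed columns of a Haar rotation of $\mathbb R^N$ are orthogonal in $L^2$, and each has second moment $1/\binom Nk$. For $k<N$, this follows from Cauchy–Binet and invariance under signed row permutations. For $k=N$ it is trivial.

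A Gram determinant is the squared norm of a wedge product. Averaging over the rotations $O'$ therefore replaces the members of $W$ in each block by a uniformly random set of equally many primitive vectors of that block, independently across blocks.

Call such a selection *valid* if it uses no column of any $O_z$ twice and puts at most $N_{\mathbf y}$ vectors at each target. Invalid selections have determinant zero. For a valid selection, let $n_z$ and $n_{\mathbf y}$ count the vectors in each cell and at each target.

The determinant factors over targets. By the same wedge expansion, the mean of the factor at $\mathbf y$ is the probability that independent uniform subsets of $[N_{\mathbf y}]$, of sizes $n_z$, are disjoint. With $(N)_k$ denoting the falling factorial, the mean determinant is
$$\prod_{\mathbf y}(N_{\mathbf y})_{n_{\mathbf y}}\Big/\prod_z(N_z)_{n_z}.$$

For $0\le k\le N$, we have
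$$(N)_k\ge N^ke^{-k^2/N},\qquad\lambda^{(N-k)/2}\frac{(N)_k}{N^k}=\frac{N!}{N^N}\frac{(\sqrt\lambda N)^{N-k}}{(N-k)!}\le e\sqrt N\,e^{-N+\sqrt\lambda N}.$$
The first bound follows from $\int_0^r-\log(1-t)\,dt\le r^2$. Since $N_{\mathbf y}\ge M$ and $\sqrt\lambda\le\zeta$, we obtain
$$\lambda^{(K-|W|)/2}\,\mathbb E\det\Gamma_W\le e^{K(-1+\zeta+o_M(1))}\ \mathbb E\Big[\mathbf 1_{\rm valid}\exp\sum_z\frac{n_z^2}{N_z}\Big].\tag{10}$$
Here $o_M(1)$ tends to zero as $M\to\infty$, uniformly in $n$.

*Crowded cells.* Consider a valid selection, and call a cell *crowded* if $n_z\ge\zeta N_z$. The other cells contribute at most $\zeta K$ to the exponent in (10). A crowded cell contributes at most $n_z\le2n_z-\zeta N_z$.

Call $\mathbf q$ *overloaded* if $k_U(\mathbf q)>B/\zeta^2$. There are at most $\zeta^2K/B$ overloaded questions. Each target has at most $1/\zeta$ crowded cells, and each coordinate is used at most once per cell. Hence any one question puts at most $B/\zeta$ vectors in crowded cells, and the overloaded questions together put at most $\zeta K$ there.

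Let $n_z^\circ$ count the vectors in cell $z$ that come from questions that are not overloaded. We have shown that
$$\sum_z\frac{n_z^2}{N_z}\le3\zeta K+\max_{\mathcal H}\sum_{z\in\mathcal H}(2n_z^\circ-\zeta N_z),$$
where $\mathcal H$ ranges over the at most $2^{RK/M}$ sets of cells.

On questions that are not overloaded, $f_U=k_U/B$. Hence $\mathbb En_z^\circ\le N_z\,r_z$, where $r_z=G^{\otimes\ell}f_U(z)$. Comparing with sampling with replacement (Hoeffding, 1963, Theorem 4), and using $e^2-1<7$,
$$\mathbb E\exp\sum_{z\in\mathcal H}(2n_z^\circ-\zeta N_z)\le\exp\sum_{z\in\mathcal H}N_z(7r_z-\zeta)\le\exp\big(13KQ(U)/\zeta\big).$$
The last step uses $7r-\zeta\le13r^2/\zeta$ and $\sum_zN_zr_z^2=KQ(U)$.

Sum over $\mathcal H$ and substitute in (10). Then sum over $W$, using $\sum_{W\subseteq U}\lambda^{(K-|W|)/2}\le e^{\zeta K}$. For large $M$, Jensen's inequality gives
$$\mathbb E\Psi_U\le\log\mathbb Ee^{\Psi_U}\le K\big(-1+6\zeta+13Q(U)/\zeta\big).$$

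*All sets at once.* Let $V$ have the experts of $U$ as its columns. The gradient of $\log\det(\lambda I+V^\top V)$ is $2V(\lambda I+V^\top V)^{-1}$, which has Frobenius norm at most $\sqrt{K/\lambda}$. Each column of each $O_z$ is used at most $R$ times, so $V$ is a $\sqrt{R+1}$-Lipschitz function of the rotations. Fact 4 gives
$$\Pr(\Psi_U\ge\mathbb E\Psi_U+\zeta K)\le\exp\Big(-\frac{(M-2)\zeta^2\lambda K}{24(R+1)}\Big).$$
For a large constant $M$, this is less than $2^{-RK}$. A union bound over $U$ finishes the proof. ∎

**Step 5: A small perturbation changes the list.** Fix rotations as in Lemma B.3, and a rule with loss at most $1-\tau$ on every $A^g$. Call $S$ *good* for $g$ if $F_{A^g}(S)\ge-(1-\tau/2)K$. Since $\mathrm{OPT}(A^g)\ge0$, Markov's inequality shows that the output is good with probability at least $\tau/2$.

Let $S$ be good and let $S^+$ be its allowed part. All weights are at most $1$, so expansion in principal minors gives $F_{A^g}(S)\le\Psi_{S^+}$. Since $\tau/2=8\zeta$, Lemma B.3 yields $Q(S^+)\ge\zeta^2/13$. Hadamard's inequality gives $e^{-K}\le2^K\lambda^{|S\setminus S^+|}$, so $|S\setminus S^+|\le\delta K/2$.

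Lemma B.2, applied to $(S^+,S,\tilde S)$, now gives the following statement.

> $(\star)$ If $S$ is good for $g$ and $|S\setminus\tilde S|\le\delta K/4$, then $\mathcal L(S)\cap\mathcal L(\tilde S)$ contains a codeword with at most $|\mathcal I|/100$ bits disallowed by $g$.

Let $\alpha=2\pi/\lceil n^{1/3}\rceil$. For $p\in\mathcal I$, draw independent angles $\theta_p$, uniform among the multiples of $\alpha$ modulo $2\pi$, and independent uniform signs $\xi_p$. Set
$$g_p=\cos\theta_p,\qquad\tilde g_p=\cos(\theta_p+\alpha\xi_p).$$
The two angle vectors are exchangeable. Given them, draw $(S,\tilde S)$ from an optimal coupling of the rule's outputs at $A^g$ and $A^{\tilde g}$.

Call a codeword $c$ *aligned with $g$* if $\sum_{p\in\mathcal I}c_pg_p\ge|\mathcal I|/20$. Define
$$Y(c)=\sum_{p\in\mathcal I}c_p(g_p-\tilde g_p).$$
The conditional law of $S$ given $(\theta,\xi)$ depends only on $\theta$. Hence, given $(\theta,S)$, the signs $\xi_p$ are still independent and uniform.

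For a codeword aligned with $g$, $Y(c)$ is then a sum of independent terms bounded by $\alpha$, and its mean is at least $(1-\cos\alpha)|\mathcal I|/20$. By Hoeffding's inequality, $Y(c)\le0$ has probability $\exp(-\Omega(n^{1/3}))$.

A union bound over $\mathcal L(S)$, its symmetric counterpart, and the law of large numbers show that the following all hold with probability $1-o(1)$:

1. Every $c\in\mathcal L(S)$ aligned with $g$ has $Y(c)>0$.
2. Every $c\in\mathcal L(\tilde S)$ aligned with $\tilde g$ has $Y(c)<0$.
3. $\sum_p|g_p|\ge0.62\,|\mathcal I|$, since $\mathbb E|g_p|\to2/\pi$.

Suppose these hold together with the hypothesis of $(\star)$, and let $c$ be the resulting codeword. An allowed bit satisfies $c_pg_p\ge|g_p|-\frac12$, and every bit satisfies $c_pg_p\ge|g_p|-2$. Thus $\sum_pc_pg_p\ge|\mathcal I|/10$. For large $n$, $c$ is aligned with both $g$ and $\tilde g$, so $Y(c)$ is both positive and negative. This is impossible.

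Hence $|S\setminus\tilde S|>\delta K/4$ with probability at least $\tau/2-o(1)$. For large $n$, some pair $(g,\tilde g)$ therefore has turnover at least $\tau\delta/10$. By (8), its kernels are at distance $O(n^{-1/3})$. Since $K\le n^{O(1)}$, this is at most $K^{-a}$ for a constant $a>0$. ∎

### B.3 Dependence on the pool size (Proof of Theorem 3.3)

Let $n=\lfloor\log_4(E/K)\rfloor\ge2$ and $r=2c/(n-1)$. Since $n-1\ge(n+1)/3$, we have $r\le9c/\log(E/K)$.

Partition the experts uniformly at random into $n$ levels. Level $j<n$ has $4^{j-1}K$ experts, and level $n$ has the rest. Each level is at least four times as large as the one before. Let $A$ be diagonal, with entry $e^{-r(j-1)}$ on level $j$.

Let $p_j$ be the expected fraction of the selected set that lies on level $j$. The loss bound gives $r(n-1)p_n\le c$, so $p_n\le1/2$.

Fix a parity. For each $j<n$ of that parity, exchange level $j$ with a uniformly random subset of level $j+1$ of the same size. The resulting kernel $\tilde A$ has the same distribution as $A$, and $d_K(A,\tilde A)\le r$.

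Given $\tilde A$, the old level $j$ is a uniformly random subset of the new level $j+1$, of relative size at most $1/4$. In expectation, it contains $p_jK$ members of $S$ and at most $p_{j+1}K/4$ members of $\tilde S$. Under any coupling, therefore,
$$\mathbb E|S\setminus\tilde S|/K\ge\sum_{j<n\text{ of this parity}}(p_j-p_{j+1}/4).$$
The right-hand sides for the two parities sum to at least $1/2-1/4$. Hence some pair at distance at most $r$ has turnover at least $1/8$. This proves the claim for $\varepsilon\ge r$.

For $\varepsilon<r$, divide the path $A^{1-s}\tilde A^{s}$ into $\lceil r/\varepsilon\rceil\le2r/\varepsilon$ equal steps. Each step has length at most $\varepsilon$, and all diagonal entries stay in $[e^{-2c},1]$. By the triangle inequality, some step has turnover at least $\varepsilon/(16r)$. ∎
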